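\documentclass[aps,onecolumn,notitlepage]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{The PR-box cost of perfect communication over interference channels with one-bit outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quek and Shor exhibited a channel with two senders and two one-bit receivers on which one PR-box per use, or one bit of communication between the senders, yields the largest conceivable sum rate, 2. We ask how many PR-boxes per use such perfect communication costs when block coding and vanishing error are allowed. For memoryless channels with one-bit outputs and at most $N$ inputs per sender, we show that the cost is zero, infinite, or between $1$ and $\lceil\log_2N\rceil+3$. The logarithm is necessary. The Quek--Shor channel is the case $d=2$ of a family with $2d$ inputs whose cost is at least $\log_2d$, with equality when $d$ is a power of two, even if entanglement is free. One bit of communication per use still suffices for every $d$. The lower bound comes from a parallel repetition inequality for the CHSH game modulo $d$, valid for players who hold both entanglement and arbitrary non-signaling boxes. We also use it to prove that conversion between two-input extremal boxes of different sizes is asymptotically irreversible, as Barrett \emph{et al.}\ conjectured in 2005.
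\end{abstract}

\maketitle

\section{Introduction}

Two parties who cannot signal to each other may still be correlated in ways that no prior agreement explains \cite{Bell}. The standard test is the CHSH game \cite{CHSH}, in which Alice and Bob receive uniform bits $s,t$ and must answer with bits $a,b$ such that $a\oplus b=st$. Classical players win with probability at most $3/4$, and entangled players with probability at most $\cos^2(\pi/8)$ \cite{Tsirelson}. The box of Popescu and Rohrlich \cite{PR} always wins. It is the case $d=2$ of the \emph{$d$-box}, which has inputs $s,t\in\{0,1\}$, outputs $a,b\in\Z_d$, and distribution
\begin{equation}\label{eq:dbox}
P(a,b|s,t)=\begin{cases}1/d&\text{if } b-a=st \pmod d,\\ 0&\text{otherwise.}\end{cases}
\end{equation}
Up to relabeling, these are all the non-local extreme points among bipartite non-signaling boxes with two inputs per party \cite{Barrett}.

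Quek and Shor \cite{QS} put PR-boxes to work in network information theory. Their Channel I has two senders and delivers one bit to each of two receivers. If the senders spend one PR-box on each use, both bits arrive intact. One bit of communication between the senders has the same effect, whereas in a single use no entangled state with a two-dimensional half does. Non-local advantages have since been established for multiple-access channels \cite{Leditzky,Seshadri} and for further interference channels \cite{Yun,Hawellek,Nam}.

These results compare kinds of resources. We ask about the amount: \emph{how many PR-boxes per channel use does perfect communication cost?} Block coding might spread one box over many uses. Free entanglement might do most of the work, since it already wins CHSH 85\% of the time. Channel I also suggests that, for one-bit receivers, a PR-box could always stand in for a bit of communication.

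We find that the cost of Channel I is exactly one box per use, with or without entanglement, but that its exchange rate between boxes and bits is special. There is a family of channels with one-bit outputs on which one bit of communication always suffices, while the PR-box cost lies between $\log_2d$ and $\lceil\log_2d\rceil+3$ (Theorem~\ref{thm:family}). Up to an additive constant, no channel with one-bit outputs and the same number of inputs has a larger finite cost (Theorem~\ref{thm:general}).

The closest earlier work is that of Barrett, Linden, Massar, Pironio, Popescu and Roberts \cite{Barrett}. They built a $2^k$-box from $k$ PR-boxes, and showed that an \emph{exact} simulation of $n$ $d$-boxes, without entanglement, needs at least $n(1+\log_2d)/2$ PR-boxes. They deduced that exact conversion between boxes of different sizes is irreversible, and conjectured that this persists when conversions need only become exact asymptotically. We prove the conjecture (Corollary~\ref{cor:irrev}). In the same setting, Dupuis \emph{et al.}\ \cite{Dupuis} showed that no bounded number of PR-boxes gives an exact 3-box, and Forster and Wolf \cite{FW} showed that PR-boxes approximate every bipartite non-signaling box.

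Neither of the usual ways of counting boxes answers our question. The first replaces each PR-box by a bit of communication \cite{KKLR,Tang}, so for our channels it cannot prove a cost above 1. The second counts the random bits that the boxes produce \cite{Barrett,Dupuis}. It relies on exactness to discard all other randomness, and entanglement supplies an unlimited amount that cannot be discarded. Our main tool, Lemma~\ref{lem:main}, allows both entanglement and errors. Its proof combines an operator inequality for wirings with the Fourier method for linear games \cite{CSUU,RAM}.

Section~\ref{sec:notation} fixes the model. Section~\ref{sec:family} defines the family of channels and bounds its cost. Section~\ref{sec:general} treats all channels with one-bit outputs, and Section~\ref{sec:convert} treats conversions between boxes. Section~\ref{sec:discussion} lists what remains open.

\section{Notation}\label{sec:notation}

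Logarithms are to base 2 and alphabets are finite. We call Sender 1 Alice and Sender 2 Bob. Every channel $W(y_1,y_2|x_1,x_2)$ in this paper is memoryless and has \emph{one-bit outputs}: $y_1,y_2\in\{0,1\}$. In a code of length $n$, the senders turn independent uniform messages $M_1,M_2$ into inputs $X_1^n,X_2^n$, and Receiver $j$ estimates $M_j$ from $Y_j^n$ alone.

The senders always share free randomness. They may also share non-signaling boxes $P_j(\alpha,\beta|\xi,\eta)$, $j=1,\dots,K$, and a state $\psi$ of any finite dimension. Each sender makes a sequence of measurements on her half of $\psi$. Each measurement may depend on her input and on everything she has seen, and it decides which box she queries next and with what input. A box replies at once and is queried once from each side. As in \cite{Barrett,FW}, the two parties need not use the boxes in the same order. Unused boxes are given dummy inputs.

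Let $s,t$ be the parties' inputs. Let $\tau,\sigma$ be their complete records, which contain the box inputs $\xi_j,\eta_j$, the box outputs $\alpha_j,\beta_j$, and the final answers. Composing the measurements along a record gives positive operators $A^s_\tau$ and $B^t_\sigma$ with
\begin{equation}\label{eq:records}
\Pr(\tau,\sigma|s,t)=\prod_jP_j(\alpha_j,\beta_j|\xi_j,\eta_j)\;\langle\psi|A^s_\tau\otimes B^t_\sigma|\psi\rangle .
\end{equation}
If Alice's boxes are replaced by any local devices $Q_j(\alpha|\xi)$, her procedure becomes an ordinary measurement. Hence
\begin{equation}\label{eq:norm}
\sum_\tau\prod_jQ_j(\alpha_j|\xi_j)\,A^s_\tau=\id ,
\end{equation}
and likewise for Bob.

Let $C(r)$ be the sum-capacity, under vanishing average error, of codes that use at most $rn$ PR-boxes and no entanglement. Let $C^*(r)$ be the same quantity with free entanglement. Both are at most 2. The \emph{cost of perfect communication} is
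\begin{equation}
\kappa=\inf\{r:C(r)=2\},\qquad \kappa^*=\inf\{r:C^*(r)=2\},
\end{equation}
where $\inf\emptyset=\infty$. Clearly $\kappa^*\le\kappa$.

Write $I_j=I(M_j;Y_j^n)$, and define the \emph{deficit} $\delta$ of a code by $I_1+I_2=(2-\delta)n$. By Fano's inequality, a sum-capacity of 2 gives a sequence of codes with $\delta\to0$. Since $I_j\le n-H(Y_j^n|X_1^nX_2^n)$, every code satisfies
\begin{equation}\label{eq:noise}
\frac1n\sum_{i=1}^n\big[H(Y_{1i}|X_{1i}X_{2i})+H(Y_{2i}|X_{1i}X_{2i})\big]\le\delta .
\end{equation}

An input pair $(x_1,x_2)$ \emph{forces} $(s,t)$ if $W(s,t|x_1,x_2)=1$. It is \emph{noisy} if it forces no output pair. We use two games, both with independent uniform bits $s,t$ as questions. In the \emph{game of $W$}, the players must answer with inputs that force $(s,t)$. In the \emph{mod-$d$ game}, they must answer with $a,b\in\Z_d$ such that $b-a=st$. When $n$ copies are played in parallel, $st$ denotes the coordinatewise product and $p$ the probability of winning all $n$.

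\section{Channel I$_d$}\label{sec:family}

For $d\ge2$, Channel I$_d$ has inputs $X_1,X_2\in\Z_{2d}$ and acts as in Table~\ref{tab:channel}. Reading the input labels $00,10,01,11$ of \cite{QS} as $0,1,2,3$ shows that Channel I$_2$ is their Channel I. That channel therefore subtracts modulo 4 and gives each receiver one bit of the Gray code of the result.

\begin{table}[!htbp]
\centering
\begin{tabular}{|c||c|c|c|c|c|}\hline
$X_2-X_1 \bmod 2d$ & \textbf{0} & \textbf{1} & \textbf{2} & \textbf{3} & \textbf{any other value}\\ \hline
$Y_1Y_2$ & 00 & 01 & 11 & 10 & two independent fair bits\\ \hline
\end{tabular}
\caption{\label{tab:channel}Channel I$_d$. The inputs force $(s,t)$ exactly when $X_2-X_1=3s+t-2st$.}
\end{table}

\begin{theorem}[Cost of Channel I$_d$]\label{thm:family}
For every $d\ge2$, one bit of communication per use from Alice to Bob gives sum rate 2 on Channel I$_d$. Without communication,
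\[
\log d\;\le\;\kappa^*\;\le\;\kappa\;\le\;\lceil\log d\rceil+3 .
\]
If $d$ is a power of two, then $\kappa^*=\kappa=\log d$.
\end{theorem}

\subsection{Perfect communication with PR-boxes}

Suppose that the senders have message bits $s,t$, and hold $a,b\in\Z_d$ with $b-a=st$. They send
\begin{equation}\label{eq:encode}
X_1=-2a-3s,\qquad X_2=t-2b .
\end{equation}
Then $X_2-X_1=3s+t-2st$, so the receivers get $s$ and $t$. With one bit of communication, Alice takes $a=0$ and tells Bob $s$, and Bob takes $b=st$. Without communication they use the following lemma, which is proved in Appendix~\ref{app:protocol}.

\begin{lemma}[Making a $d$-box]\label{lem:make}
A $d$-box can be simulated exactly from a sequence of PR-boxes, in such a way that both parties consume the same initial segment of the sequence and its expected length is less than $\lceil\log d\rceil+3$. The length is always $\log d$ if $d$ is a power of two, and its expectation is $8/3$ if $d=3$.
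\end{lemma}

The case of a power of two is due to \cite{Barrett}. For $d=3$ the length cannot be bounded \cite{Dupuis}, but only its mean matters here. If $r$ exceeds the mean, the law of large numbers shows that $rn$ boxes last for $n$ channel uses with probability tending to 1. This proves the upper bounds in Theorem~\ref{thm:family}.

\subsection{Lower bound with free entanglement}

A code of sum rate near 2 need not resemble \eqref{eq:encode}, because each receiver may decode its whole block jointly. We first show that any such code can be used to play the game of the channel.

\begin{lemma}[From codes to games]\label{lem:code}
Suppose that each of the four output pairs of $W$ is forced by some input pair. A code of length $n$ and deficit $\delta$ gives a strategy for $n$ copies of the game of $W$, using the same resources, with
\[
p\ge2^{-n(\delta+\epsilon(\delta))}.
\]
The function $\epsilon$ depends only on $W$, tends to $0$ as $\delta\to0$, and vanishes if $W$ is deterministic.
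\end{lemma}

\begin{proof}
Let $P$ be the joint law, under the code, of the messages $m=(m_1,m_2)$, the inputs $x=(x_1^n,x_2^n)$, and the outputs $s=y_1^n$, $t=y_2^n$. Define a string $e=e(x,s,t)$ by putting $e_i=(s_i,t_i)$ if the $i$th input pair is noisy, and leaving $e_i$ blank otherwise. Let $\nu$ be the expected fraction of noisy positions. The entropy of $e$ satisfies $H(e)\le n[h(\nu)+2\nu]$, where $h$ is the binary entropy. Each noisy pair gives $H(Y_1|x_1,x_2)+H(Y_2|x_1,x_2)\ge h_0$ for some $h_0>0$ depending only on $W$, so $\nu\le\delta/h_0$ by \eqref{eq:noise}. Thus $H(e)\le n\epsilon(\delta)$ for a function $\epsilon$ as stated.

Here is the strategy. On question $s$, Alice draws $m_1$ from $P(m_1|s)$. On question $t$, Bob draws $m_2$ from $P(m_2|t)$. (On questions of $P$-probability zero they choose arbitrarily.) Both run their encoders. They also draw a string from $P(e)$ with shared randomness. Wherever it is not blank, they overwrite their answers by a fixed input pair that forces the indicated output.

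For $(m,x,s,t)$ in the support of $P$, the probability that this tuple occurs in the game and that the shared string equals $e=e(x,s,t)$ is
\[
Q=4^{-n}P(m_1|s)\,P(m_2|t)\,P(x|m)\,P(e).
\]
In that event all $n$ copies are won. Under the code, the tuple has probability
\[
P=P(m_1)P(m_2)P(x|m)W^n(s,t|x)\le P(m_1)P(m_2)P(x|m).
\]
Jensen's inequality now gives
\[
\log p\ge\log\E_P[Q/P]\ge\E_P\log(Q/P)\ge-2n+I_1+I_2-H(e).\qedhere
\]
\end{proof}

The resulting winning probability is only $2^{-o(n)}$. We therefore need to show that a shortage of boxes makes $p$ exponentially small. For real $q\ge1$, define
\begin{equation}
\Lambda_d(q)=\frac1d\sum_{-d/2<j\le d/2}\cos^q\!\Big(\frac{\pi j}{2d}\Big).
\end{equation}
Note that $\Lambda_d(q)\to1/d$ as $q\to\infty$.

\begin{lemma}[Parallel repetition with entanglement and boxes]\label{lem:main}
Let Alice and Bob share any finite-dimensional state and any finite collection of non-signaling boxes. Let $L$ be the product of the sizes of the boxes' output alphabets on Bob's side. For $n$ copies of the mod-$d$ game and every $q\ge1$,
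\begin{equation}\label{eq:main}
p^{\,q}\le L\,\Lambda_d(q)^n .
\end{equation}
In particular, for each $r<\log d$ there is a $c>0$ such that $L\le2^{rn}$ implies $p\le2^{-cn}$.
\end{lemma}

For $d=2$ and $L=q=1$, inequality \eqref{eq:main} reads $p\le\cos^{2n}(\pi/8)$. This is Tsirelson's bound together with its perfect parallel repetition \cite{CSUU}. The proof turns a strategy into vectors by taking square roots of probabilities, a device familiar from unique games \cite{Barak}. The boxes enter through a cutoff in the square root.

\begin{proof}
\emph{Step 1: three operator bounds.} Let
\[
M^{st}_{ab}=\sum_{\tau,\sigma}\prod_jP_j(\alpha_j,\beta_j|\xi_j,\eta_j)\,A^s_\tau\otimes B^t_\sigma ,
\]
where the sum runs over records with answers $a,b\in\Z_d^n$. By \eqref{eq:records}, these answers have probability $\langle\psi|M^{st}_{ab}|\psi\rangle$. Summing again over records with the given answer, define
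\[
A^s_a=\sum_\tau\prod_jP_j(\alpha_j|\xi_j)A^s_\tau,\qquad
\bar B^t_b=\sum_\sigma\prod_jP_j(\beta_j|\eta_j)B^t_\sigma,\qquad
\tilde B^t_b=\frac1L\sum_\sigma B^t_\sigma .
\]
The marginals exist because the boxes are non-signaling. By \eqref{eq:norm}, each of the three families is a POVM.

Fix $\tau$ with $\prod_jP_j(\alpha_j|\xi_j)>0$. The ratios $P_j(\alpha_j,\beta|\xi_j,\eta)/P_j(\alpha_j|\xi_j)$ are local devices for Bob, so \eqref{eq:norm} gives $\sum_bM^{st}_{ab}=A^s_a\otimes\id$. Symmetrically, $\sum_aM^{st}_{ab}=\id\otimes\bar B^t_b$. Finally, $P_j(\alpha,\beta|\xi,\eta)\le P_j(\alpha|\xi)$ gives $M^{st}_{ab}\le L\,A^s_a\otimes\tilde B^t_b$. In terms of the POVM $B^t_b=(\bar B^t_b+\tilde B^t_b)/2$, the positive operator $M=M^{st}_{ab}$ therefore satisfies $M\le2D_i$ for each of
\[
D_1=A^s_a\otimes\id,\qquad D_2=\id\otimes B^t_b,\qquad D_3=L\,A^s_a\otimes B^t_b .
\]

\emph{Step 2: one product bound.} The $D_i$ commute. Assign each vector of a joint eigenbasis to an index $i$ for which the eigenvalue of $D_i$ is smallest, and let $\Pi_1,\Pi_2,\Pi_3$ be the resulting projectors. For every vector $v$ we have $\|M^{1/2}v\|^2\le3\sum_i\|M^{1/2}\Pi_iv\|^2$, which is the pinching inequality \cite{Hayashi}. Hence
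\[
M\le3\sum_i\Pi_iM\Pi_i\le6\sum_i\Pi_iD_i\Pi_i=6\min(D_1,D_2,D_3).
\]
Put $f(x)=\min(\sqrt x,\sqrt L\,x)$. For $x,y\ge0$,
\[
\min(x,y,Lxy)\le f(x)f(y).
\]
Indeed, the right side is $\sqrt{xy}$ if $x,y\ge1/L$, and it is $Lxy$ if $x,y\le1/L$. If $x\le1/L\le y$ it is $x\sqrt{Ly}\ge x$, and the last case is symmetric. We conclude that
\begin{equation}\label{eq:product}
M^{st}_{ab}\le6\,f(A^s_a)\otimes f(B^t_b).
\end{equation}

\emph{Step 3: Fourier transform.} Define vectors $\phi^s_a=(f(A^s_a)\otimes\id)\psi$ and $\chi^t_b=(\id\otimes f(B^t_b))\psi$. With $\omega=e^{2\pi i/d}$ and $k\in\Z_d^n$, let
\[
\hat\phi^s_k=d^{-n/2}\sum_a\omega^{-k\cdot a}\phi^s_a,\qquad U_k=\big(\E_s\|\hat\phi^s_k\|^2\big)^{1/2},
\]
and define $\hat\chi^t_k$ and $V_k$ in the same way. By \eqref{eq:product},
\begin{equation}\label{eq:fourier}
\frac p6\le\E_{s,t}\sum_a\langle\phi^s_a,\chi^t_{a+st}\rangle
=\sum_k\E_{s,t}\,\omega^{k\cdot(st)}\langle\hat\phi^s_k,\hat\chi^t_k\rangle
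\le\sum_k\lambda_kU_kV_k ,
\end{equation}
where $\lambda_k$ is the operator norm of the matrix $(2^{-n}\omega^{k\cdot(st)})_{s,t}$. This matrix is the tensor product of the matrices
\[
\frac12\begin{pmatrix}1&1\\1&\omega^{k_i}\end{pmatrix},\qquad i=1,\dots,n .
\]
Taking $-d/2<k_i\le d/2$, the $i$th factor has squared norm $(2+|1+\omega^{k_i}|)/4=\cos^2(\pi k_i/2d)$. Therefore $d^{-n}\sum_k\lambda_k^q=\Lambda_d(q)^n$.

\emph{Step 4: the Fourier weight is spread out.} Since $f(x)^2\le x$, we have $\sum_a\|\phi^s_a\|^2\le1$, and Parseval's identity gives $\sum_kU_k^2\le1$. Since $f(x)\le\sqrt L\,x$, the positive operators $F_a=f(A^s_a)\otimes\id$ satisfy $\sum_aF_a\le\sqrt L\,\id$. For every unit vector $v$, Cauchy--Schwarz then gives
\[
\Big|\sum_a\omega^{-k\cdot a}\langle v,F_a\psi\rangle\Big|\le\sum_a\|F_a^{1/2}v\|\,\|F_a^{1/2}\psi\|\le\sqrt L .
\]
So $U_k^2\le L/d^n$ for every $k$. The same two bounds hold for $V_k$. Thus $\sum_kU_kV_k\le1$ and $U_kV_k\le L/d^n$, and H\"older's inequality turns \eqref{eq:fourier} into
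\[
\frac p6\le\Big(\sum_k\lambda_k^q\,U_kV_k\Big)^{1/q}\le\big(L\,\Lambda_d(q)^n\big)^{1/q}.
\]

To remove the factor 6, apply this bound to $m$ independent copies of the strategy, which replaces $(p,L,n)$ by $(p^m,L^m,mn)$. Take $m$th roots and let $m\to\infty$. For the last assertion of the lemma, choose $q$ with $2^r\Lambda_d(q)<1$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:family}]
Suppose that $C^*(r)=2$. By Lemma~\ref{lem:code}, there are strategies with at most $rn$ PR-boxes that win $n$ copies of the game of Channel I$_d$ with $\frac1n\log p\to0$. Winning answers satisfy $(t-x_2)-(-x_1-3s)=2st$ in $\Z_{2d}$. Taking representatives in $\{0,\dots,2d-1\}$, the players compute
\[
a=\lfloor(-x_1-3s)/2\rfloor,\qquad b=\lfloor(t-x_2)/2\rfloor ,
\]
and these win the mod-$d$ game. Since $L\le2^{rn}$, Lemma~\ref{lem:main} forces $r\ge\log d$.
\end{proof}

This proof uses nothing about the boxes except the size of their outputs. Whatever non-signaling boxes are supplied, and however much entanglement, sum rate 2 on Channel I$_d$ needs $\log d$ bits of box output per use on Bob's side. Measured in this way the bound is exact for every $d$, since one $d$-box per use attains it.

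\subsection{Capacity of Channel I with a limited supply of boxes}

For the original channel, the two lemmas determine the loss caused by a shortage of boxes up to a logarithmic factor.

\begin{corollary}[Rates below the cost]\label{cor:channelI}
For Channel I and $0<\theta\le1$,
\[
2-\frac\theta2\;\le\;C(1-\theta)\;\le\;C^*(1-\theta)\;\le\;2-\frac{\theta}{4\log(3/\theta)} .
\]
Moreover, $3/2\le C(0)\le C^*(0)\le2+\log\cos^2(\pi/8)<1.772$.
\end{corollary}

\begin{proof}
The channel is deterministic, so Lemmas~\ref{lem:code} and~\ref{lem:main} and Fano's inequality give
\[
C^*(1-\theta)\le2-\frac{\theta-\log(1+2^{-q/2})}{q}\qquad(q\ge1).
\]
Take $q=2\log(3/\theta)$ and use $\log(1+\theta/3)<\theta/2$ for the first upper bound. Take $\theta=q=1$ for the second.

For the lower bounds, we use the two-bit input labels of \cite{QS}. Alice has message bits $x,c$ and Bob has a message bit $y$. In the first use they send $(x,c)$ and $(0,0)$. In the second they send $(0,c)$ and $(y,0)$. Receiver 1 sees $x\oplus c$ and then $c$, while Receiver 2 sees $c$ and then $c\oplus y$. So three bits are delivered in two uses, with no error and no assistance. Time sharing with \eqref{eq:encode} gives $2-\theta/2$.
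\end{proof}

The two-use code corrects the value 1 given in \cite{QS} for the classical sum-capacity, which came from a numerical optimization over single uses. The separation claimed there survives: the upper bound on $C^*(0)$ establishes it for block codes and for entanglement of every finite dimension.

\section{General channels with one-bit outputs}\label{sec:general}

The encoding \eqref{eq:encode} suggests a definition. A \emph{cycle of length $w$} in a channel $W$ is a choice of inputs $u^s_a\in\mathcal X_1$ and $v^t_b\in\mathcal X_2$, for $a,b\in\Z_w$ and $s,t\in\{0,1\}$, such that
\begin{equation}\label{eq:cycle}
(u^s_a,\,v^t_{a+st})\ \text{ forces }\ (s,t)\qquad\text{for all }a,s,t .
\end{equation}
Repetitions are allowed. The \emph{winding number} of $W$ is the least length of a cycle, or $\infty$ if there is none. A cycle of length 1 is an unassisted zero-error code of sum rate 2 for a single use.

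\begin{theorem}[Cost of a channel with one-bit outputs]\label{thm:general}
Let $W$ have one-bit outputs and winding number $w$.
\begin{enumerate}
\item If $w=1$, then $\kappa=\kappa^*=0$.
\item If $2\le w<\infty$, then $w\le|\mathcal X_1|$, $\;1\le\kappa\le\lceil\log w\rceil+3$, and $\kappa^*>0$. If $w=2$, then $\kappa=1$.
\item If $w=\infty$, then $\kappa=\kappa^*=\infty$.
\end{enumerate}
\end{theorem}

We begin by showing that block coding cannot make up for the absence of a cycle.

\begin{lemma}[Perfect communication requires a cycle]\label{lem:cycle}
If $C^*(r)=2$ for some $r$, then $W$ has a cycle of length at most $|\mathcal X_1|$.
\end{lemma}

\begin{proof}
Take a code of deficit $\delta$, and put $Z=(M_2,X_2^n,Y_2^n)$. By non-signaling, $M_1$ is independent of $(M_2,X_2^n)$. Hence $I(M_1;Z)\le H(Y_2^n|M_2)\le n-I_2$, and
\[
H(Y_1^n|X_2^nY_2^n)\ge I(M_1;Y_1^n|Z)\ge I_1-I(M_1;Z)\ge(1-\delta)n .
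\]
At a uniformly random position we therefore have $H(Y_1|X_2Y_2)\ge1-\delta$, and symmetrically $H(Y_2|X_1Y_1)\ge1-\delta$. Let $\delta\to0$ and pass to a limit of these single-position laws. By \eqref{eq:noise}, at every point of the support of the limit the inputs force the outputs. Also, $Y_1$ is uniform given $(X_2,Y_2)$, and $Y_2$ is uniform given $(X_1,Y_1)$. Within the support we may thus flip $y_1$ while keeping $(x_2,y_2)$, or flip $y_2$ while keeping $(x_1,y_1)$.

Let $\mathcal U$ be the nonempty set of Alice's inputs that occur with $y_1=0$. For $u^0_a\in\mathcal U$, choose $v^0_a$ such that $(u^0_a,v^0_a)$ occurs with output $00$. Flipping $y_1$, then $y_2$, then $y_1$ gives pairs
\[
(u^1_a,v^0_a),\qquad(u^1_a,v^1_{a+1}),\qquad(u^0_{a+1},v^1_{a+1})
\]
with outputs $10$, $11$ and $01$. Make these choices depend only on $u^0_a$. Then $u^0_a\mapsto u^0_{a+1}$ maps $\mathcal U$ to itself, and any periodic orbit gives a cycle of length at most $|\mathcal U|$.
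\end{proof}

\begin{lemma}[Channels with no cycle of length 1]\label{lem:gap}
Suppose that $w\ge2$, and that $n$ copies of the game of $W$ are played with $K$ PR-boxes.
\begin{enumerate}
\item[(a)] Without entanglement, $p^{2q}\le2^{K-n}(1+2^{-q})^n$ for every $q\ge1$.
\item[(b)] With entanglement, $p\le2^{K-cn}$ for some $c>0$ depending only on $W$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:gap}.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Part 1 is immediate, and part 3 follows from Lemma~\ref{lem:cycle}. For part 2, the senders put their message bits $s,t$ into a $w$-box, obtain $a,b$, and send $u^s_a,v^t_b$. By \eqref{eq:cycle} the receivers get $s$ and $t$. Lemma~\ref{lem:make} now gives the upper bounds on $\kappa$, after which Lemma~\ref{lem:cycle} gives $w\le|\mathcal X_1|$.

A cycle forces all four output pairs, so Lemma~\ref{lem:code} applies. If $C(r)=2$, it gives strategies with $K\le rn$ and $\frac1n\log p\to0$. Lemma~\ref{lem:gap}(a) then yields $r\ge1-\log(1+2^{-q})$ for every $q$, so $r\ge1$. If $C^*(r)=2$, Lemma~\ref{lem:gap}(b) yields $r\ge c$ in the same way.
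\end{proof}

\begin{corollary}[Extremal cost, and entanglement alone]
For $N\ge4$, the supremum of the finite costs of channels with one-bit outputs and at most $N$ inputs per sender lies between $\log\lfloor N/2\rfloor$ and $\lceil\log N\rceil+3$, with or without entanglement. On a channel with one-bit outputs, entanglement alone gives sum-capacity 2 only if an unassisted zero-error code achieves sum rate 2 in a single use.
\end{corollary}

\begin{proof}
The first statement combines Theorem~\ref{thm:general} with Theorem~\ref{thm:family} for $d=\lfloor N/2\rfloor$. For the second, $C^*(0)=2$ implies $\kappa^*=0$, and hence $w=1$.
\end{proof}

\section{Converting one kind of box into another}\label{sec:convert}

Let $R(d'\to d)$ be the supremum of the limiting ratios $n/K$ for which $K$ $d'$-boxes simulate $n$ $d$-boxes, without communication and with total variation error tending to 0. For exact simulations without entanglement, Barrett \emph{et al.}\ \cite{Barrett} bounded $n/K$ by $(1+\log d')/(1+\log d)$ when $d'\le d$, and by 1 when $d'\ge d$. Lemma~\ref{lem:main} sharpens the first bound and makes it robust. The next lemma makes the second robust, by a repeated-measurement argument of the kind used in quantum rewinding \cite{Unruh}.

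\begin{lemma}[At most one box out for each box in]\label{lem:oneway}
If $n$ copies of the mod-$d$ game are played with entanglement and $K$ $d'$-boxes, where $d,d'\ge2$, then $p^{2m}\le2^K(\tfrac12+2^{-m})^n$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
As in \cite{Barrett}, replace the boxes by a $K$-bit message. Alice takes the $\alpha_j$ from shared randomness, runs her whole procedure, and sends $\xi\in\{0,1\}^K$. Bob answers his own queries with $\beta_j=\alpha_j+\xi_j\eta_j$. This reproduces \eqref{eq:records}.

Absorb the shared randomness into $\psi$, and enlarge Bob's space so that his measurements $\{B^{t,\xi}_b\}_b$ are projective. Condition on $s$, $\xi$ and Alice's answer $a$, and let $v$ purify Bob's conditional state. Put $\Pi_t=B^{t,\xi}_{a+st}$ and $\Pi=\E_t\Pi_t$. Suppose that Bob measures for $m$ independent uniform questions $t^1,\dots,t^m$ in succession. All $m$ answers are correct with probability
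\[
\E\|\Pi_{t^m}\cdots\Pi_{t^1}v\|^2\ge\|\Pi^mv\|^2\ge\langle v,\Pi v\rangle^{2m}.
\]
By convexity, the average of this over $(s,\xi,a)$ is at least $p^{2m}$. If Bob guesses $\xi$ uniformly instead of receiving it, all his answers are still correct with probability at least $2^{-K}p^{2m}$.

His questions and answers are now independent of $s$. If all the answers are correct, they determine $s_i$ whenever $t^1_i,\dots,t^m_i$ are not all equal. For each $i$ these bits are all equal with probability $2^{1-m}$. So the probability that all the answers are correct is at most $\big(2^{1-m}+\tfrac12(1-2^{1-m})\big)^n=(\tfrac12+2^{-m})^n$.
\end{proof}

\begin{corollary}[Asymptotic irreversibility]\label{cor:irrev}
For all $d,d'\ge2$, with or without free entanglement,
\[
R(d'\to d)\le\min\Big(1,\frac{\log d'}{\log d}\Big).
\]
At any larger rate, the error averaged over uniform inputs tends to 1 exponentially fast. In particular, $R(d'\to d)\,R(d\to d')<1$ whenever $d\ne d'$. If $d=(d')^k$ for an integer $k\ge1$, then $R(d'\to d)=1/k$ and $R(d\to d')=1$.
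\end{corollary}

\begin{proof}
A simulation with average error $\varepsilon$ wins $n$ copies of the mod-$d$ game with $p\ge1-\varepsilon$. Apply Lemma~\ref{lem:main} with $L=(d')^K$, and Lemma~\ref{lem:oneway} with $m$ large. When $d=(d')^k$, Protocols 1 and 2 of \cite{Barrett} turn $k$ $d'$-boxes into one $d$-box, and one $d$-box into one $d'$-box, both exactly.
\end{proof}

Thus a $2^k$-box costs $k$ PR-boxes and returns only one, however many copies are processed together. Pure bipartite entangled states, by contrast, are asymptotically interconvertible without loss under local operations and classical communication \cite{BBPS}.

\section{Discussion and conclusion}\label{sec:discussion}

We have obtained the following costs of perfect communication, in PR-boxes per channel use:
\begin{itemize}
\item Channel I: exactly 1, with or without entanglement.
\item Channel I$_d$: between $\log d$ and $\lceil\log d\rceil+3$, and exactly $\log d$ for powers of two, with or without entanglement.
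\item Any channel with one-bit outputs and at most $N$ inputs per sender: zero, infinite, or between 1 and $\lceil\log N\rceil+3$ without entanglement. Entanglement never makes a positive cost zero, or an infinite cost finite.
\end{itemize}

Several exact values remain open. For Channel I$_3$ we know only that $\log3\le\kappa^*\le\kappa\le8/3$. We do not know whether $\kappa^*<\kappa$ for some channel with one-bit outputs, or whether the cost of every such channel must grow with its winding number. For Channel I itself, the classical and entanglement-assisted sum-capacities both lie in $[1.5,1.772]$, and we have not determined either of them or whether they differ.

\appendix

\section{Proof of Lemma~\ref{lem:make}}\label{app:protocol}

We build on the carry chain of \cite{Barrett}. We also use a freedom pointed out there: the parties may query the boxes in different orders.

Let $k=\lceil\log d\rceil$ and $D=2^{k-1}$, so that $D<d\le2D$. Write $(2D-d)/D=\sum_{j\in J}2^{-j}$ with $J\subseteq\{1,\dots,k-1\}$. Number the binary digits of $z\in\Z_D$ from 1 to $k-1$, starting with the least significant. Let $F$ be the set of nonzero $z$ whose first nonzero digit has its position in $J$. Then $|F|=2D-d$. Define two permutations of $\Z_D\times\{0,1\}$:
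\[
g_0(z,c)=\begin{cases}(z,1-c)&z\notin F,\\ (z,c)&z\in F,\end{cases}
\qquad
g_1(z,c)=\begin{cases}(z+1,0)&c=0,\\ (z,1)&c=1.\end{cases}
\]
Both fix each point of $F\times\{1\}$. Call the other $d$ points \emph{good}. The composition $g=g_0g_1$ sends a good point $(z,1)$ to $(z,0)$. It sends $(z,0)$ to $(z+1,1)$ if $z+1\notin F$, and to $(z+1,0)$ otherwise. So $g$ is a single cycle on the good points, and there is a bijection $\ell$ from them to $\Z_d$ with $\ell\circ g=\ell+1$.

An \emph{attempt} uses the next boxes of the sequence. The first is a flag box, whose output is $c$. It is followed by $k-1$ digit boxes, whose outputs are the digits of $z$.
\begin{itemize}
\item Bob queries the boxes in order, giving each the input $t$.
\item If $s=1$, Alice gives the flag box the input 0. She then queries the digit boxes in order, with input 1 exactly when $c=0$ and all her earlier digits are 1.
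\item If $s=0$, Alice queries the digit boxes in order, with input 0, until she sees a 1 or they run out. She now knows whether $z\in F$. She gives the flag box the input 1 if $z\notin F$, and 0 otherwise. She then queries any remaining digit boxes with input 0.
\end{itemize}
Alice's point $(z,c)$ is uniform. If $t=0$, Bob obtains the same point. If $t=1$, his bits differ from hers exactly where her input was 1, so he obtains $g_s(z,c)$.

Each party abandons the attempt as soon as her own outputs show that her point lies in $F\times\{1\}$. This only omits the last steps of the procedures above. Since $g_0$ and $g_1$ fix that set pointwise, the parties abandon the same attempts. When they do, both have queried exactly the flag box and the first $j$ digit boxes, where $j\in J$ is the position of the first nonzero digit. They start again with the next unused box.

In the first successful attempt, Alice outputs $a=\ell(z,c)$, which is uniform. Bob applies $g_0$ to his point if $t=1$, and then outputs the value of $\ell$. Since $g_0^2$ is the identity and $g_0g_1=g$, he obtains $b=a+st$. This is the distribution \eqref{eq:dbox}.

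An attempt succeeds with probability $d/2D>1/2$, and then uses $k$ boxes. For each $j\in J$, it is abandoned after $j+1$ boxes with probability $2^{-j-1}$. The expected total is therefore
\[
k+\frac{2D}{d}\sum_{j\in J}(j+1)2^{-j-1}<k+2\cdot\frac32 .
\]
If $d=2^k$, then $J$ is empty and the first attempt succeeds. If $d=3$, then $J=\{1\}$ and the expected total is $2+\frac43\cdot\frac12=\frac83$. \qed

\section{Proof of Lemma~\ref{lem:gap}}\label{app:gap}

\emph{Part (a).} We use a forbidden-subgraph count, in the spirit of \cite{FV}. Replace the boxes by a $K$-bit message from Alice, as in the proof of Lemma~\ref{lem:oneway}, and fix all randomness optimally. The message partitions Alice's questions into at most $2^K$ classes. Within a class, Bob's answer depends only on $t$.

Let $T_s$ be the set of $t$ for which all copies are won on questions $(s,t)$, and let $\mu$ be the uniform measure. Take $s,s'$ in the same class $S$, and $t,t'\in T_s\cap T_{s'}$. If $s_i\ne s'_i$ and $t_i\ne t'_i$ for some $i$, then the $i$th coordinates of the four answers form a cycle of length 1, which is excluded. So all members of $T_s\cap T_{s'}$ agree wherever $s$ and $s'$ differ. Hence $\mu(T_s\cap T_{s'})\le2^{-|s\oplus s'|}$, where $|\cdot|$ is the Hamming weight. The Cauchy--Schwarz and H\"older inequalities give
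\[
\Big(\sum_{s\in S}\mu(T_s)\Big)^2\le\sum_{s,s'\in S}2^{-|s\oplus s'|}\le|S|^{2-1/q}(1+2^{-q})^{n/q}.
\]
The class sizes add up to $2^n$, so by concavity
\[
p\le2^{-n}(1+2^{-q})^{n/(2q)}\sum_S|S|^{1-1/(2q)}\le\big[2^{K-n}(1+2^{-q})^n\big]^{1/(2q)} .
\]

\emph{Part (b).} We first show that the entangled value of a single copy, without boxes, is below 1. This is a quantitative form of the fact that there is no pseudo-telepathy with two questions \cite{GMS}. Let $N_j=|\mathcal X_j|$, and let $\{A^s_u\}$ and $\{B^t_v\}$ be the players' POVMs. Since $\sum_{u,u'}\langle A^0_uA^1_{u'}\otimes\id\rangle=1$, some pair $u^0,u^1$ contributes at least $N_1^{-2}$ in absolute value. For each $t$ there is then an answer $v^t$ with
\[
\frac1{N_1^2N_2}\le\big|\langle A^0_{u^0}A^1_{u^1}\otimes B^t_{v^t}\rangle\big|
\le\langle A^0_{u^0}\otimes B^t_{v^t}\rangle^{1/2}\,\langle A^1_{u^1}\otimes B^t_{v^t}\rangle^{1/2},
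\]
where we used Cauchy--Schwarz and $A^2\le A$. So for all $s,t$, the answers $(u^s,v^t)$ occur with probability at least $N_1^{-4}N_2^{-2}$. One of these four pairs loses, because there is no cycle of length 1. The entangled value is thus at most $1-\frac14N_1^{-4}N_2^{-2}$.

Jain, Pereszl\'enyi and Yao \cite{JPY} proved the following. If a two-player game has independent questions, answer sets of sizes $N_1,N_2$, and entangled value $1-\varepsilon$, then $n$ parallel copies have entangled value at most $(1-\varepsilon^3)^{\Omega(n/\log(N_1N_2))}$. So without boxes, $p\le2^{-cn}$ for some $c>0$ depending only on $W$.

Finally, take a strategy with $K$ PR-boxes and replace each box by two independent fair coins. Every probability of a PR-box is at most $\frac12=2\cdot\frac14$. By \eqref{eq:records}, the new strategy wins with probability at least $2^{-K}p$. Hence $p\le2^{K-cn}$. \qed

\end{document}
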